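\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Group buying with bundle discounts:\\ rational prices in the approximate core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a group-buying market, $N$ buyers choose among $M$ vendors, who discount the bundle of all their products when demand reaches posted thresholds. Coviello, Chen and Franceschetti showed that efficient allocations can be stabilized by \emph{rational} prices, under which a buyer subsidizes only those who contribute to her own discount. They assume that buyers deviate alone and get no discount afterwards. We let any coalition leave and earn discounts with its own demand. Its members make no side payments, and it must exceed each threshold it uses by a factor $\kappa$. We keep the restriction on who may pay whom, but allow subsidies to buyers who would not leave alone.

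We show that every efficient allocation has rational prices that no coalition blocks, with $\kappa=\bigO(\log M)$, if all thresholds are at least $M$ or if each deviator must raise her surplus by a fixed percentage. The bound does not depend on the numbers of buyers, products or discount tiers. It is optimal up to a constant in both cases, and the prices can be computed from the allocation in polynomial time. Without either assumption, $\kappa=\bigO(\log^2N)$ suffices. We also answer the question of whether the unilateral theorem extends to arbitrary price schedules. It fails once any proper subset of the products may be discounted, and it is restored if buyers may pass subsidies on.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A group-buying platform assigns buyers to vendors so as to trigger volume discounts. The assignment that maximizes the buyers' welfare usually sends some of them to a vendor they would not have chosen, and these buyers must be compensated. Coviello, Chen and Franceschetti~\cite{ccf} proved that, in markets with bundle discounts, the compensation can be raised locally: each buyer pays only buyers whose purchases count towards her own discount. They call such transfers \emph{rational}.

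That theorem protects the allocation against one buyer who leaves and pays base prices. The natural threat in a market for group buying, however, is another group. Several buyers may prefer the discount of a different vendor and be numerous enough to trigger it. Full protection against groups is impossible, because the core can be empty even with one product~\cite{lb}. For this reason both~\cite{lb} and~\cite{ccf} study unilateral deviations, and~\cite{ccf} leaves open what can be guaranteed when deviators do obtain discounts.

We ask how much protection against groups rational transfers can give, with no outside money and no loss of welfare. We measure it by volume. Prices are \emph{$\kappa$-stable} if no coalition can make all its members better off when it needs $\kappa$ times the posted demand to obtain a discount. We call $\kappa$ the \emph{handicap}. The case $\kappa=\infty$ is the stability of~\cite{ccf}, and $\kappa=1$ is the core condition for coalitions without side payments.

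\paragraph*{Summary of results}
Section~\ref{sec:model} presents the model. Our main result, in Section~\ref{sec:existence}, is that a handicap of $\bigO(\log M)$ suffices for every efficient allocation, where $M$ is the number of vendors (Theorem~\ref{thm:main}). This holds in every market if deviators must raise their surplus by a fixed percentage. It holds with no such tolerance if all thresholds are at least $M$, as in a market with few vendors and many buyers. With no tolerance and arbitrary thresholds, a handicap of $\bigO(\log^2N)$ suffices, where $N$ is the number of buyers (Theorem~\ref{thm:exact}).

The difficulty is that rational transfers impose exponentially many budget constraints, one for each set of buyers that cannot receive money from outside. Efficiency bounds what such a set could obtain on its own, whereas a blocking coalition may take a few members from each of many sets. We use duality to reduce the constraints to a chain. We then recruit buyers along the chain, so that every initial segment can organize itself and each discount is charged at only logarithmically many scales.

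In Section~\ref{sec:lower} we show that a handicap of $\Omega(\log M)$ is necessary, already for one product and under both assumptions at once (Theorem~\ref{thm:lower}). For a fixed tolerance, unrestricted transfers achieve a constant handicap (Proposition~\ref{prop:global}). The logarithm is therefore the cost of rationality. Section~\ref{sec:comp} shows that, for integer data and thresholds at least $M$, stability does not require solving the NP-hard allocation problem. From any allocation, one reaches in expected pseudo-polynomial time an allocation of no smaller welfare with rational $\bigO(\log M)$-stable prices (Theorem~\ref{thm:comp}). Section~\ref{sec:general} answers, in the negative, the question in~\cite{ccf} about arbitrary price schedules (Theorem~\ref{thm:general}).

Two modeling choices apply to all our results on coalitions. A subsidy may go to a buyer who would not leave alone, and a deviating coalition, which has no platform, makes no side payments. If either choice is reversed, the handicap must be linear in $N$ already with two vendors (Section~\ref{sec:lower}).

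\paragraph*{Related work}
The market and the restriction on who may pay whom are from~\cite{ccf}, which builds on the single-product model of Lu and Boutilier~\cite{lb}. Yamamoto and Sycara~\cite{ys} and Li et al.~\cite{lss} study core divisions inside each buying group that forms. Our coalitions cut across groups. Grosz and Vanoli~\cite{gv} compare cores of combinatorial markets under restrictions on side payments.

Approximate cores usually scale the payoff of a coalition, as for matching games~\cite{vaz}. Scaling its required size is standard in committee selection~\cite{cjmw,jmw}, and the two relaxations have been combined in clustering~\cite{llsww}. From~\cite{cjmw,jmw} we take the ideas of obtaining a stable lottery by duality and of ranking alternatives by their mass under a distribution. Those problems have a single global budget and no prescribed outcome to support.

Thresholds also appear in matching with lower quotas~\cite{bfim} and in the stable menus of Fish, Gonczarowski and Hart~\cite{fgh}. The latter compare the size of a blocking group with the usage threshold, as we do, and show that a ratio of about $g-2$ suffices for $g$ goods. These models have no money, and the allocation is chosen for stability. Here the allocation is the efficient one and only prices are chosen, so our results do not address their questions.

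\section{The model}
\label{sec:model}
We use the market of~\cite{ccf}. It has a set $\B$ of $N$ buyers, a set $\Sv$ of $M$ vendors and product types $C=\{1,\dots,c\}$. A \emph{choice} $\bar s\in\Sv^c$ names a vendor for each type, and buyer $b$ values it at $v_b(\bar s)\ge0$. A null vendor, with zero prices and no discounts, stands for not buying. An \emph{allocation} $\mu$ gives each buyer a choice.

\paragraph*{Price schedules}
Vendor $s$ has a base price $p_s^k$ for each type $k$, and finitely many tiers $i=1,2,\dots$. Tier $i$ has a nonzero threshold vector $\tau_i(s)\in\mathbb{N}^c$ and a bundle price $p_s^{(i)}<\sum_kp_s^k$. Thresholds are nondecreasing in $i$, and bundle prices are strictly decreasing. A tier is \emph{active} if, for each $k$, at least $\tau_i^k(s)$ buyers purchase type $k$ from $s$. A buyer who purchases all types from $s$ pays the price of the highest active tier, if there is one. We then say that she \emph{has a discount} from $s$. All other purchases are at base prices.

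\paragraph*{Surplus}
The utility $u_b(\mu)$ is value minus price. An allocation is \emph{social welfare maximizing} (SWM), or efficient, if it maximizes $\sum_bu_b(\mu)$. Let
$$u_b^*=\max_{\bar s}\Big(v_b(\bar s)-\sum_kp_{s_k}^k\Big)$$
be the best utility of $b$ at base prices. Her \emph{surplus} in any situation is her utility minus $u_b^*$. We write $\sigma_b=u_b(\mu)-u_b^*$. A buyer with no discount has $\sigma_b\le0$. For a vector $x$ and a set $A$ of indices, $x(A)$ is the sum of the entries in $A$.

\paragraph*{Rational prices}
Fix $\mu$. Buyer $b$ \emph{helps} $b'$ if $b'$ has a discount from a vendor from which $b$ purchases something. Personal prices arise from transfers between buyers. The \emph{final surplus} of $b$ is $\sigma_b$ plus what she receives minus what she pays.

\begin{definition}
Transfers, and the prices they induce, are \emph{rational} if each buyer pays only buyers who help her, and no buyer both pays and receives. They are \emph{strictly rational} if, in addition, payers have $\sigma_b>0$ and recipients have $\sigma_b<0$.
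\end{definition}

The rational transfers of~\cite{ccf} are the strictly rational ones.

\paragraph*{Stability}
In a \emph{deviation with handicap $\kappa$}, a nonempty coalition $T\subseteq\B$ picks new choices for its members. They pay the prices of the market whose only buyers are $T$ and whose thresholds are multiplied by $\kappa$.

\begin{definition}
Let $0\le\eps<1$. Prices are \emph{$(\kappa,\eps)$-stable} if there is no deviation with handicap $\kappa$ in which, for every member, $(1-\eps)$ times her new surplus exceeds her final surplus. They are \emph{$\kappa$-stable} if they are $(\kappa,0)$-stable.
\end{definition}

A single buyer can always obtain surplus zero. So $(\kappa,\eps)$-stable prices give everybody a nonnegative final surplus, which is the stability required in~\cite{ccf}.

\paragraph*{Deals and plans}
A \emph{deal} is a pair $d=(s,i)$ of a vendor and one of its tiers. We assume that the set $\D$ of deals is nonempty. Let
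$$\tau_d=\max_k\tau_i^k(s)\ge1,\qquad w_{bd}=v_b(s,\dots,s)-p_s^{(i)}-u_b^*$$
be the \emph{threshold} of $d$ and the surplus it offers to $b$. Let $\bot$ denote the best choice at base prices, with $w_{b\bot}=0$. A \emph{plan} for $A\subseteq\B$ is a map $\varphi:A\to\D\cup\{\bot\}$ that assigns to each deal $d$ either no buyer or at least $\tau_d$ buyers. Its \emph{value} is $\sum_{b\in A}w_{b\varphi(b)}$.

A set $A$ is \emph{closed} if it contains every buyer helped by one of its members. Efficiency enters our proofs only through the next lemma.

\begin{lemma}
\label{lem:eff}
If $\mu$ is SWM and $A$ is closed, every plan for $A$ has value at most $\sigma(A)$.
\end{lemma}
\begin{IEEEproof}
Let the members of $A$ follow the plan, and let the others keep their choices. Every deal used by the plan is active, so each $b\in A$ has surplus at least $w_{b\varphi(b)}$. If $b'\notin A$ had a discount from $s$, no member of $A$ was purchasing from $s$, and the demand of $s$ has not fallen. Hence nobody outside $A$ pays more. Welfare rises by at least the value of the plan minus $\sigma(A)$.
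\end{IEEEproof}

\paragraph*{Reserves}
A \emph{reserve} $x_b\ge0$ is a surplus that we promise to $b$. A vector $x$ of reserves is \emph{affordable} if $x(A)\le\sigma(A)$ for every closed $A$.

\begin{lemma}
\label{lem:flow}
If $x$ is affordable, there are rational prices that give each $b$ a final surplus of at least $x_b$. These prices are $(\kappa,\eps)$-stable if, for every deal $d$,
\begin{equation}
\label{eq:few}
|\{b:(1-\eps)w_{bd}>x_b\}|<\kappa\tau_d .
\end{equation}
\end{lemma}
\begin{IEEEproof}
First allow buyers both to pay and to receive, and argue as in Gale's feasibility theorem~\cite{gale}. If no transfers to helpers meet the reserves, Farkas' lemma gives $\lambda\ge0$ with $\lambda\cdot(x-\sigma)>0$ and $\lambda_b\le\lambda_{b'}$ whenever $b$ helps $b'$. The sets $A_\theta=\{b:\lambda_b>\theta\}$ are closed, and
\begin{equation}
\label{eq:layer}
\lambda\cdot(x-\sigma)=\int_0^\infty\big(x(A_\theta)-\sigma(A_\theta)\big)\,d\theta .
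\end{equation}
This contradicts affordability.

Among the transfers that meet the reserves, take those of least total amount. Helping is transitive, because a buyer with a discount purchases from one vendor only. If $b''$ paid $b'$ and $b'$ paid $b$, we could lower the total by sending some money directly from $b''$ to $b$, or by canceling it if $b''=b$. So the transfers are rational.

Every member of a blocking coalition has positive new surplus, so she buys a discounted bundle. Let $d=(s,i)$ be a deal obtained by some member. All members who purchase from $s$ obtain $d$, and there are at least $\kappa\tau_d$ of them. This contradicts~\eqref{eq:few}.
\end{IEEEproof}

By Lemma~\ref{lem:eff}, $x=0$ is affordable when $\mu$ is SWM. The least transfers are then strictly rational, which recovers the existence theorem of~\cite{ccf}.

\section{Existence of rational and coalition-stable prices}
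\label{sec:existence}
Let $J=\lceil\log_2(8M)\rceil$ and $\kappa_0=1740J$. We have not optimized the constants.

\begin{theorem}
\label{thm:main}
Let $\mu$ be a SWM allocation of any market.
\begin{enumerate}
\item[(a)] There are rational prices that are $(\kappa_0/\eps,\eps)$-stable for all $0<\eps<1$ simultaneously.
\item[(b)] If $\tau_d\ge M$ for every deal, there are rational $3\kappa_0$-stable prices.
\end{enumerate}
In both cases the prices can be computed from $\mu$ in polynomial time.
\end{theorem}

\begin{theorem}
\label{thm:exact}
Every SWM allocation of any market has rational $\kappa$-stable prices with
$$\kappa=2+128\ln(4N)\big(1+\log_2(N+1)\big).$$
\end{theorem}

Both proofs use the following rounding step. It turns fractional support for deals into disjoint groups that trigger them.

\begin{lemma}
\label{lem:sample}
Let $L\ge2$, $y_d\ge0$ and $z_{bd}\in[0,1]$. Suppose that $\sum_bz_{bd}\ge8L\tau_d$ whenever $y_d>0$, and that $\sum_dy_dz_{bd}\le1$ for every $b$. Then one can sample a set $F\subseteq\D$, and disjoint sets $Q_d\subseteq\{b:z_{bd}>0\}$ of size $\tau_d$ for $d\in F$, such that
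$$\Pr[F\cap E=\emptyset]\le2e^{-L/4}\qquad\text{for every }E\subseteq\D\text{ with }y(E)\ge1/4 .$$
\end{lemma}

The next lemma is the main step towards Theorem~\ref{thm:main}. It does not involve $\mu$. Let $W_b$ consist of $0$ and the positive numbers among the $w_{bd}$.

\begin{lemma}
\label{lem:order}
For any weights $\pi_d\ge0$ and any order of the buyers, there are random variables $X_b\in W_b$ such that
\begin{enumerate}
\item[(i)] $\sum_d\pi_d\sum_b\Pr[X_b<w_{bd}]\le\kappa_0\sum_d\pi_d\tau_d$;
\item[(ii)] every initial segment $A$ of the order has a random plan of expected value at least $\sum_{b\in A}\Ex X_b$.
\end{enumerate}
The plans can be sampled in expected polynomial time.
\end{lemma}

Lemmas~\ref{lem:sample} and~\ref{lem:order} are proved in Sections~\ref{app:sample} and~\ref{app:order}.

\paragraph*{Proof of Theorem~\ref{thm:main}}
Each buyer $b$ picks a probability distribution $\xi_b$ on pairs $(t,s)$. Here $t\in W_b$ is a reserve, and $s$ is a vendor in $\mu(b)$ whose customers finance it. Consider the linear constraints
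\begin{align}
\sum_{b,t}\xi_b(t,s)\,(t-\sigma_b)&\le0&&\text{for all }s\in\Sv,\label{eq:pool}\\
\sum_{b,s}\ \sum_{t<w_{bd}}\xi_b(t,s)&\le\kappa_0\tau_d&&\text{for all }d\in\D.\label{eq:envy}
\end{align}

\emph{The system is feasible.} Otherwise there are multipliers $\lambda_s\ge0$ for~\eqref{eq:pool} and $\pi_d\ge0$ for~\eqref{eq:envy} such that the weighted sum of the constraints is violated by every $\xi$. Let $s(b)$ minimize $\lambda_s$ among the vendors in $\mu(b)$, and put $\lambda_b=\lambda_{s(b)}$. If $b$ helps $b'$, the only vendor of $b'$ is in $\mu(b)$, so $\lambda_b\le\lambda_{b'}$. Order the buyers by nonincreasing $\lambda_b$. Each set $A_\theta=\{b:\lambda_b>\theta\}$ is then a closed initial segment.

Take $X_b$ from Lemma~\ref{lem:order}, and let $\xi_b$ be the law of $(X_b,s(b))$. The weighted sum of~\eqref{eq:envy} holds by (i). By (ii) and Lemma~\ref{lem:eff}, $\sum_{b\in A_\theta}\Ex X_b\le\sigma(A_\theta)$ for all $\theta$. Identity~\eqref{eq:layer} gives $\sum_b\lambda_b(\Ex X_b-\sigma_b)\le0$, which is the weighted sum of~\eqref{eq:pool}. This is a contradiction.

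\emph{Mean reserves are affordable.} Let $\xi$ satisfy~\eqref{eq:pool}, and let $\bar x_b=\sum_{t,s}t\,\xi_b(t,s)$. Given a closed $A$, add~\eqref{eq:pool} over all vendors that appear in the choices of its members. The members of $A$ contribute $\bar x(A)-\sigma(A)$. Any other buyer who contributes has no discount, since $A$ is closed, so her terms are nonnegative. Hence $\bar x(A)\le\sigma(A)$.

\emph{Part (a).} Take a feasible $\xi$ and use the reserves $\bar x$. If $\bar x_b<(1-\eps)w_{bd}$, Markov's inequality shows that $b$ contributes more than $\eps$ to the left side of~\eqref{eq:envy}. There are fewer than $\kappa_0\tau_d/\eps$ such buyers, and Lemma~\ref{lem:flow} applies.

\emph{Part (b).} We use iterative relaxation~\cite{lrs}. For each vendor and each integer $j\ge0$, call the highest tier with threshold in $[2^j,2^{j+1})$ the \emph{representative} of the vendor's tiers in that range. Keep~\eqref{eq:envy} for representatives only, and repeat the following steps.
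\begin{itemize}
\item Find a vertex of the current system, and permanently fix every $\xi_b$ that is a point mass.
\item Let $g$ be the number of unfixed buyers. Delete each constraint~\eqref{eq:envy} with $\tau_d>g$, and stop if none is deleted.
\end{itemize}
Each unfixed buyer has at least two positive variables and one equation of her own. So at a vertex, $g$ is at most the number of remaining constraints~\eqref{eq:pool} and~\eqref{eq:envy}. When we stop, either $g=0$ or $g\le M+M(1+\log_2g)$. Since $\log_2u\le u/2$ for $u\ge4$, this gives $g/M\le4+2\log_2M\le2J$.

Give each fixed buyer her reserve, and the other buyers reserve $0$. The resulting vector $x$ is at most $\bar x$, so it is affordable. For a representative $d$ whose constraint remains, at most $\kappa_0\tau_d+2MJ$ buyers have $w_{bd}>x_b$. If the constraint was deleted, at most $(\kappa_0+1)\tau_d$ do, because fewer than $\tau_d$ buyers were unfixed at that time. Finally, the representative of any deal $d$ offers each buyer at least as much as $d$, and has threshold below $2\tau_d$. Therefore
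\begin{equation}
\label{eq:additive}
|\{b:w_{bd}>x_b\}|<2(\kappa_0+1)\tau_d+2MJ\le3\kappa_0\max\{\tau_d,M\},
\end{equation}
and Lemma~\ref{lem:flow} applies.

Both parts solve polynomially many linear programs of polynomial size, including the one for the transfers in Lemma~\ref{lem:flow}. \hfill$\blacksquare$

\medskip
When thresholds are small, the buyers left unfixed may be numerous enough to block. For Theorem~\ref{thm:exact} we therefore avoid random reserves, and replace duality by a fixed point. The next lemma is in the spirit of Shapley's covering theorem~\cite{shapley}, and is proved in Section~\ref{app:fixed}. Let $0<\eta\le1$ and $\Gamma=\sigma(\B)+N+1$. Note that $\sigma(\B)\ge0$ by Lemma~\ref{lem:eff}.

\begin{lemma}
\label{lem:fixed}
For each closed $A$ and each $b\in A$, let $O_{A,b}$ be a relatively open subset of $[0,\Gamma]^\B$ on which $x_b>0$. Suppose that $x\in\bigcup_{b\in A}O_{A,b}$ whenever $A$ is closed and $x(A)>\sigma(A)$. Then there are $x\in[0,\Gamma]^\B$ and closed sets $A_b\ni b$, one for each buyer, such that
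\begin{enumerate}
\item[(i)] $x(A)\le\sigma(A)+\eta|A|$ for every closed $A$;
\item[(ii)] the sets $A_b$ form a chain under inclusion, and $x\in O_{A_b,b}$ for every $b$.
\end{enumerate}
\end{lemma}

\paragraph*{Proof of Theorem~\ref{thm:exact}}
Let $L=4\ln(4N)$ and fix $\eta$. For $x\in[0,\Gamma]^\B$ define
$$a_{bd}=\min\{1,(w_{bd}-x_b)^+/\eta\},\qquad\ell_d=\frac1{\tau_d}\sum_ba_{bd},\qquad\ell^*=\max_d\ell_d .$$
Let $\pi_d\tau_d$ be proportional to $(\ell_d-\ell^*+1)^+$, with $\sum_d\pi_d\tau_d=1$. Put
$$r_b=\frac1N+\sum_d\pi_da_{bd},\qquad n_d(A,t)=\sum_{b\in A}a_{bd}\min\{1,t/r_b\}.$$
All these quantities are continuous in $x$. We have $1/N\le r_b\le1+1/N$, and
\begin{equation}
\label{eq:load}
\sum_br_b=1+\sum_d\pi_d\tau_d\ell_d\ge\ell^* .
\end{equation}
For $b\in A$, say that $d$ is \emph{backed} for $(A,b)$ if $n_d(A,r_b)\ge8L\tau_d$. Let $O_{A,b}$ be the set of $x$ with
\begin{equation}
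\label{eq:stranded}
x_b>0\qquad\text{and}\qquad\sum_{d\text{ backed for }(A,b)}\pi_da_{bd}<r_b/2 .
\end{equation}
Being backed is a closed condition, so the sum is upper semicontinuous and $O_{A,b}$ is open.

To check the hypothesis of Lemma~\ref{lem:fixed}, let $A$ be closed and suppose that $x$ is in no $O_{A,b}$. For each $d$, let $\rho_d$ be the least $r_b$ among the $b\in A$ for which $d$ is backed. Put
$$y_d=\pi_d/\rho_d,\qquad z_{bd}=a_{bd}\min\{1,\rho_d/r_b\}\quad(b\in A).$$
All other entries, including those of deals that are never backed, are zero. If $y_d>0$ then $\sum_bz_{bd}=n_d(A,\rho_d)\ge8L\tau_d$. Also $\sum_dy_dz_{bd}\le\sum_d\pi_da_{bd}/r_b\le1$. So Lemma~\ref{lem:sample} applies.

For $b\in A$ with $x_b>0$, the failure of~\eqref{eq:stranded} shows that $E_b=\{d:w_{bd}>x_b\}$ has $y(E_b)\ge1/2$. Since $2e^{-L/4}=1/(2N)$, some outcome $F$ meets all these sets. Assign $Q_d$ to $d$ for each $d\in F$. Assign each remaining $b\in A$ to a deal in $F\cap E_b$ if $x_b>0$, and to $\bot$ otherwise. This plan gives each $b\in A$ at least $x_b$. By Lemma~\ref{lem:eff}, $x(A)\le\sigma(A)$, as required.

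Now take $x$ and the sets $A_b$ from Lemma~\ref{lem:fixed}. Let $U_d$ be the set of buyers $b$ such that $d$ is not backed for $(A_b,b)$. Adding~\eqref{eq:stranded} over all buyers gives
$$\frac12\sum_br_b<1+\sum_d\pi_d\sum_{b\in U_d}a_{bd}.$$
Split $U_d$ into at most $J'=1+\log_2(N+1)$ parts, according to the interval $[2^j/N,2^{j+1}/N)$ that contains $r_b$. In a nonempty part, let $b^*$ have the largest set $A_{b^*}$. This set contains the whole part, and $r_{b^*}/r_b\ge1/2$ on the part. So the sum of $a_{bd}$ over the part is at most $2n_d(A_{b^*},r_{b^*})<16L\tau_d$. With~\eqref{eq:load} we obtain $\ell^*<2+32LJ'=\kappa$.

Thus, for each $d$, fewer than $\kappa\tau_d$ buyers have $w_{bd}\ge x_b+\eta$. Let $\eta\to0$ along a sequence for which $x$ converges. The limit is affordable and satisfies~\eqref{eq:few} with $\eps=0$. \hfill$\blacksquare$

\section{A logarithmic handicap is necessary}
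\label{sec:lower}
\begin{theorem}
\label{thm:lower}
For all integers $M\ge4$ and $q\ge1$ there is a market with one product, $M$ vendors and all thresholds at least $q$, whose unique SWM allocation has no rational $(\kappa,\eps)$-stable prices with $\eps\le1/2$ and $\kappa\le(\lfloor\log_2M\rfloor-1)/14$.
\end{theorem}
\begin{IEEEproof}
Take a complete binary tree of depth $H=\lfloor\log_2M\rfloor-1$, and place $q$ buyers at every node except the root. All base prices are $P=4N+5$. For each depth $j=1,\dots,H$, a vendor offers a reduction of $1$ at threshold $q2^j$. For each leaf, a vendor offers a reduction of $4$ at threshold $7q$. A buyer has value $P$ for the vendor of her depth and for the vendors of the leaves in her subtree, and value $0$ otherwise. With the null vendor this makes $2^H+H+1\le M$ vendors. We add vendors with no value and no discount to reach $M$. Every buyer has $u_b^*=0$.

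Let $\mu$ send each buyer to the vendor of her depth. Its welfare is $N$. Consider another allocation. If it has a purchase of value $0$, its welfare is negative. Otherwise, let $j$ be the largest depth whose discount is inactive. All deeper buyers are then with the vendors of their depths. An active leaf vendor has at most $6q$ customers at depths $j-5,\dots,j$, so it has at least $q$ at smaller depths. There are fewer than $q2^{j-5}$ buyers at those smaller depths. Hence fewer than $2^{j-5}$ leaf vendors are active, and they have fewer than $7q2^{j-5}$ customers in all. The welfare is less than $N-q2^j+28q2^{j-5}<N$. So $\mu$ is the unique SWM allocation.

Rational transfers stay within a depth, so the average final surplus at each depth is $1$. A buyer with negative final surplus blocks alone. If there is none, at least half of the buyers at each depth have final surplus below $2$. The path to a uniformly random leaf then contains at least $qH/2$ such buyers in expectation. For some leaf, these buyers trigger its discount with handicap $H/14$, and each obtains surplus $4$.
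\end{IEEEproof}

The obstruction disappears if money may move freely.

\begin{proposition}
\label{prop:global}
Let $0<\eps<1$ and $L=\lceil4\ln(2/\eps)\rceil$. With unrestricted transfers between buyers, every SWM allocation has $(8L,\eps)$-stable prices.
\end{proposition}
\begin{IEEEproof}
Form a hypergraph on $\B$ with an edge $(d,T)$ for each deal $d$ and each set $T$ of $8L\tau_d$ buyers who have $w_{bd}>0$. Each buyer ranks her edges by $w_{bd}$, with ties broken arbitrarily. Scarf's lemma, in the form of Aharoni and Fleiner~\cite{af}, gives edge weights $f\ge0$ with two properties. The edges at each buyer have total weight at most $1$. Every edge has a member for whom the edges ranked at least as high have total weight $1$.

If the edges at $b$ have total weight $1$, let $t_b$ be the least $w_{bd}$ among those of positive weight. Otherwise let $t_b=0$. By the second property, fewer than $8L\tau_d$ buyers have $w_{bd}>t_b$.

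Apply Lemma~\ref{lem:sample} with $y_d=\sum_Tf(d,T)$ and $z_{bd}=\sum_{T\ni b}f(d,T)/y_d$, taking $z_{bd}=0$ if $y_d=0$. If $t_b>0$, then $F$ meets $\{d:z_{bd}>0\}$ with probability at least $1-\eps$. Assign each $Q_d$ to $d$, and every other buyer to her best option in $F\cup\{\bot\}$. Buyer $b$ obtains at least $(1-\eps)t_b$ in expectation. By Lemma~\ref{lem:eff}, $(1-\eps)t(\B)\le\sigma(\B)$. So unrestricted transfers can meet the reserves $(1-\eps)t_b$, which satisfy~\eqref{eq:few} with $\kappa=8L$.
\end{IEEEproof}

\paragraph*{The two modeling choices}
In both examples below, $N$ is a multiple of $4$, there is one product, and there are two vendors with the same large base price $P$. Values that are not mentioned are $0$.

Suppose first that transfers must be strictly rational. Vendor $1$ offers a reduction of $1$ at threshold $N$, and all buyers value it at $P$. Vendor $2$ offers a reduction of $4$ at threshold $2$, and $N/4$ buyers value it at $P$. Sending everybody to vendor $1$ is SWM and permits no transfers. The $N/4$ buyers block with handicap $N/8$.

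Suppose next that deviators may make side payments. Vendor $1$ offers a reduction of $1$ at threshold $N-1$, and vendor $2$ offers a reduction of $N-1$ at threshold $2$. Buyer $b$ values vendor $2$ at $P$. The other buyers value vendor $1$ at $P$ and vendor $2$ at $P-N+1$. It is SWM for them to choose vendor $1$ and for $b$ not to buy. Under rational prices, $b$ and the $N/2-1$ worst-off others have a total final surplus of at most $N/2-1$. With handicap $N/4$ they can share a surplus of $N-1$.

\section{Computation without a SWM allocation}
\label{sec:comp}
Finding a SWM allocation is NP-hard~\cite{lb}. The proof of Theorem~\ref{thm:main}, however, either produces prices or improves the allocation.

\begin{theorem}
\label{thm:comp}
Suppose that all values and prices are integers in $[0,V]$ and that $\tau_d\ge M$ for every deal. Given any allocation, a randomized algorithm finds an allocation of no smaller welfare together with rational $3\kappa_0$-stable prices. Its expected time is polynomial in $V$ and the size of the market.
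\end{theorem}
\begin{IEEEproof}
For the current allocation, solve~\eqref{eq:pool}--\eqref{eq:envy} with the right side of~\eqref{eq:pool} raised to $1/(2M)$. If the system is feasible, the rounding in Theorem~\ref{thm:main}(b) gives integer reserves that satisfy~\eqref{eq:additive} and have $x(A)\le\sigma(A)+1/2$ for all closed $A$. By integrality they are affordable, and Lemma~\ref{lem:flow} gives the prices.

Otherwise compute multipliers $\lambda,\pi$ and apply Lemma~\ref{lem:order} as before. Now $\sum_b\lambda_b(\Ex X_b-\sigma_b)>\max_s\lambda_s/(2M)$. By~\eqref{eq:layer}, one of the at most $N$ nonempty sets $A_\theta$ has a random plan whose expected value exceeds $\sigma(A_\theta)$ by more than $1/(2M)$. The excess is never above $(c+2)NV$, so it is positive with probability at least $1/(2M(c+2)NV)$. Sample plans for these sets in turn until one has positive excess, and carry it out as in Lemma~\ref{lem:eff}. Welfare rises by at least $1$, and this can happen at most $(c+1)NV$ times.
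\end{IEEEproof}

\section{Arbitrary price schedules}
\label{sec:general}
In a general schedule, vendor $s$ charges $p_s(n,I)$ to a buyer who purchases exactly the set $I\subseteq C$ from it. The price is nonincreasing in the demand vector $n$ of $s$, and we assume that it never exceeds $\sum_{k\in I}p_s^k$. A buyer has a discount from $s$ if she pays less than this sum. It is asked in~\cite{ccf} whether the unilateral existence theorem extends to such schedules. The full bundle turns out to be the only set that can be discounted without losing the theorem.

\begin{theorem}
\label{thm:general}
\begin{enumerate}
\item[(a)] For every nonempty $I\subsetneq C$ there is a market in which only $I$ is discounted and whose unique SWM allocation has no rational transfers that make all final surpluses nonnegative. It has three buyers and two vendors besides the null vendor.
\item[(b)] For all general schedules and every SWM allocation, there are transfers that make all final surpluses nonnegative and in which each buyer pays only buyers who help her. A buyer may both pay and receive.
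\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Fix $k\in I$ and $k'\notin I$. All base prices are $10$. Vendor $s_1$ takes $2$ off the set $I$ when it sells at least two units of $k$. Vendor $s_2$ takes $4$ off $I$ when it sells at least one unit of $k'$. In $\mu$, buyer $b_1$ purchases $k$ from $s_1$, buyer $b_2$ purchases $I$ from $s_1$ and $k'$ from $s_2$, and buyer $b_3$ purchases $I$ from $s_2$. Set their values for these choices so that their utilities are $-1$, $0$ and $4$. All other choices have value $0$. Then $u_b^*=0$ for every buyer, and $\mu$ has welfare $3$.

Any other nonempty purchase has utility at most $-6$ and makes welfare negative. If only $b_1$ abstains, welfare is $2$. If $b_2$ or $b_3$ abstains, it is at most $0$. So $\mu$ is the unique SWM allocation. Buyer $b_1$ needs a subsidy, and the only other buyer she helps is $b_2$. Buyer $b_2$ has surplus $0$, so she cannot pay unless she also receives.

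(b) Let $A$ be closed, and move its members to their best choices at base prices. A buyer outside $A$ pays no more than before: demand has not fallen at any vendor from which she has a discount, and elsewhere she was already paying base prices. Efficiency gives $\sigma(A)\ge0$. The first paragraph of the proof of Lemma~\ref{lem:flow}, with $x=0$, now gives the transfers.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}
Theorems~\ref{thm:main} and~\ref{thm:lower} show that the optimal worst-case handicap is $\Theta(\log M)$, both for any fixed tolerance $0<\eps\le1/2$ and for $\eps=0$ with thresholds at least $M$. For $\eps=0$ and small thresholds a gap remains. Our upper bounds there are $\bigO(\log^2N)$, from Theorem~\ref{thm:exact}, and $\bigO(M\log M)$, from~\eqref{eq:additive}. We do not know whether $\bigO(\log M)$ always suffices, or whether the prices of Theorem~\ref{thm:exact} can be computed in polynomial time.

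Our coalitions rely on their own demand, as is usual for the core. We do not treat deviators who join a discount sustained by others, as in the strong and myopic stability of~\cite{lb}. We also do not impose the proportional fairness rule of~\cite{ccf}, since two buyers with equal surplus may belong to very different potential coalitions. As in~\cite{ccf}, valuations are taken to be known.

\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}
Put each deal $d$ in a set $F_0$ independently, with probability $q_d=\min\{1,Ly_d\}$. Call $b$ \emph{overloaded} if $\sum_{d\in F_0}z_{bd}>4L$. Let $F$ consist of the deals $d\in F_0$ for which overloaded buyers account for at most half of $\sum_bz_{bd}$.

Let each buyer who is not overloaded send $z_{bd}/(4L)$ to each $d\in F$. She sends at most $1$ in total, and each $d\in F$ receives at least $\tau_d$. The integrality of bipartite flows gives the sets $Q_d$.

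Condition on $d\in F_0$. The load of $b$ is at most $1+Z$, where $Z$ is a sum of independent variables in $[0,1]$ with $\Ex Z\le L$. Hence $\Ex e^Z\le e^{(e-1)L}$, and $b$ is overloaded with probability at most $e^{1+(e-5)L}\le e^{-L}$. Markov's inequality gives
$$\Pr[d\notin F\mid d\in F_0]\le2e^{-L}.$$
Given $E$, let $E'\subseteq E$ be minimal with $y(E')\ge1/4$. By minimality, $q(E')\le L/4+1$. If $F$ misses $E$, then either $F_0$ misses $E'$ or some deal of $E'$ lies in $F_0\setminus F$. For $L\ge2$ this has probability at most
$$e^{-L/4}+(L/4+1)\,2e^{-L}\le2e^{-L/4}.$$
This proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:order}}
\label{app:order}
Discard the deals with $\pi_d=0$. A nonempty set $E$ of deals has \emph{class} $j\in\mathbb{Z}$ if $2^{j-1}<\pi(E)\le2^j$.

\paragraph*{Recruiting}
We process the buyers in the given order. Each buyer is \emph{dedicated} to one deal, or \emph{pledges} one set of deals, or does neither. At any time, a deal $d$ is \emph{sure} if $\tau_d$ buyers are dedicated to it. It is \emph{$j$-full} if at least $72\tau_d$ buyers have pledged sets of class $j$ that contain it. The option $\bot$ is always sure.

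When $b$ arrives, list the deals with $w_{bd}>0$ by nonincreasing $w_{bd}$, followed by $\bot$. Let $d_{m+1}$ be the first sure item, and let $d_1,\dots,d_m$ be the items before it. Put $E_i=\{d_1,\dots,d_i\}$ and $E_0=\emptyset$. For $1\le i\le m$, say that
\begin{itemize}
\item $i$ is a \emph{jump} if $\pi(E_i)>2\pi(E_{i-1})$;
\item $i$ is \emph{thin} if the $j$-full deals carry less than half of $\pi(E_i)$, where $j$ is the class of $E_i$.
\end{itemize}
If $m=0$, the buyer does nothing and we set $R_b=0$. Otherwise $1$ is a jump, and we let $i$ be the largest index that is a jump or thin. If $i$ is a jump, $b$ is dedicated to $d_i$. If not, she pledges $E_i$. In both cases we set $R_b=\pi(E_i)$.

\paragraph*{The total cost of recruiting}
We claim that
\begin{equation}
\label{eq:cost}
\sum_bR_b\le(288J+2)\sum_d\pi_d\tau_d .
\end{equation}
A buyer dedicated to $d$ has $R_b<2\pi_d$, and at most $\tau_d$ buyers are dedicated to $d$. These buyers contribute at most $2\sum_d\pi_d\tau_d$.

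For a deal $d$, let $\Pi_d$ be the total weight of $d$ and of the higher tiers of the same vendor. Suppose that $b$ pledges a set $E$ of class $j$. Higher tiers come earlier in her list, so $\Pi_d\le\pi(E)\le2^j$ for each $d\in E$. The deals with $\Pi_d\le2^j/(8M)$ weigh at most $2^j/(8M)$ at each vendor, and hence at most $2^j/8<R_b/4$ in all. The deals of $E$ that are not yet $j$-full weigh more than $R_b/2$. So a weight of more than $R_b/4$ lies on deals $d\in E$ that are not yet $j$-full and satisfy
\begin{equation}
\label{eq:scales}
\Pi_d\le2^j<8M\,\Pi_d .
\end{equation}
Charge $4\pi_d$ to the pair $(d,j)$ for each such deal. These charges cover $R_b$. A pair is charged at most $72\tau_d$ times, because $d$ is $j$-full after that. For each $d$, at most $J$ integers $j$ satisfy~\eqref{eq:scales}. This proves~\eqref{eq:cost}.

\paragraph*{The random reserves}
If $m=0$, let $X_b=w_{bd_1}$. No deal of positive weight offers $b$ more.

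Otherwise let $i$ be the index chosen for $b$, and let $j$ and $j^*$ be the classes of $E_i$ and $E_m$. No index after $i$ is a jump, so every class from $j$ to $j^*$ occurs among $E_i,\dots,E_m$. For $1\le n\le j^*-j$, let $E^{(n)}$ be the largest of these sets that has class $j+n$, and let $x_b(n)$ be the surplus offered by its last deal. For $n>j^*-j$, let $x_b(n)=w_{bd_{m+1}}$. Then $x_b(n)$ is nonincreasing in $n$, and the deals that offer more than $x_b(n)$ weigh at most $2^{j+n}$.

Let $X_b=x_b(\nu)$, where $\Pr[\nu=n]=3\cdot4^{-n}$ for $n\ge1$. Then
$$\sum_d\pi_d\Pr[X_b<w_{bd}]\le\sum_{n\ge1}3\cdot4^{-n}\,2^{j+n}=3\cdot2^j<6R_b .$$
Since $6(288J+2)\le\kappa_0$, part (i) follows from~\eqref{eq:cost}.

\paragraph*{The plans}
Fix an initial segment $A$, and consider the state just after its last buyer. For each class $j$ in which a member of $A$ has pledged, apply Lemma~\ref{lem:sample} with $L=9$ and the following data. Let $y_d=\pi_d/2^j$ if $d$ is $j$-full, and $y_d=0$ otherwise. Let $z_{bd}=1$ if $b\in A$ pledged a set of class $j$ that contains $d$, and $z_{bd}=0$ otherwise. The hypotheses hold by the definitions of fullness and class. Sample the resulting sets $F_j$ independently.

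Call a deal \emph{open} if it is sure or lies in some $F_j$. Assign to each sure deal its dedicated buyers, and to each $d\in F_j$ the set $Q_d$ sampled with it. These sets of buyers are disjoint, since nobody is both dedicated and pledged, and nobody pledges in two classes. Assign every other member of $A$ to her best option among $\bot$ and the open deals. This is a plan for $A$, and it can be sampled in expected polynomial time.

Let $Y_b$ be the surplus of $b\in A$ in the plan. A buyer assigned through her dedication or pledge receives a deal in her set $E_i$. Any other buyer can take $d_{m+1}$, which is still sure. So $Y_b\ge w_{bd_{m+1}}$ always, and this settles the case $m=0$.

Now let $m\ge1$, let $j,j^*$ be as above, and let $1\le n\le j^*-j$. No index after $i$ was thin when $b$ arrived, and full deals stay full. Hence $y(E^{(n)})>1/4$ in the sampling for class $j+n$, and $F_{j+n}$ misses $E^{(n)}$ with probability at most $2e^{-9/4}<1/4$. If $Y_b<x_b(n)$, then $F_{j+n'}$ misses $E^{(n')}$ for every $1\le n'\le n$. By independence,
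$$\Pr[Y_b<x_b(n)]\le4^{-n}=\Pr[\nu>n].$$
For $n>j^*-j$ the left side is zero. So $Y_b$ stochastically dominates $X_b$, and summing $\Ex Y_b\ge\Ex X_b$ over $A$ proves (ii). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:fixed}}
\label{app:fixed}
Write $\sigma'_b=\sigma_b+\eta$. For $A$ closed and $b\in A$, let $\beta_{A,b}(x)$ be the distance from $x$ to the complement of $O_{A,b}$ in the cube. This function is continuous, and it is positive exactly on $O_{A,b}$. Put $\beta_{A,b}=0$ for $b\notin A$. By the hypothesis and compactness, there is $\gamma>0$ such that
\begin{equation}
\label{eq:gamma}
\sum_b\beta_{A,b}(x)\ge\gamma\quad\text{whenever $A$ is closed and nonempty and }x(A)\ge\sigma'(A).
\end{equation}
Let $\delta=\gamma/(2N)$. Let $\Lambda$ be the polytope of all $\lambda\in[0,1]^\B$ with $\lambda_b\le\lambda_{b'}$ whenever $b$ helps $b'$. For $\lambda\in\Lambda$ the sets $A_\theta=\{b:\lambda_b>\theta\}$ form a chain of closed sets. Define
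$$G_b(x,\lambda)=\int_0^1\beta_{A_\theta,b}(x)\,d\theta .$$
A nonempty $A$ equals $A_\theta$ on an interval of length $(\min_{b\in A}\lambda_b-\max_{b\notin A}\lambda_b)^+$, where an empty maximum is $0$. So $G_b$ is continuous.

Map $(x,\lambda)$ to the set of pairs $(\hat x,\hat\lambda)$ in which $\hat x_b$ is the point of $[0,\Gamma]$ nearest to $x_b+\delta-G_b(x,\lambda)$, and $\hat\lambda$ maximizes $\hat\lambda\cdot(x-\sigma')$ over $\Lambda$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x,\lambda)$.

If $x_b=0$, then $G_b=0$ and $\hat x_b>0$, which is impossible. So every $x_b$ is positive. It follows that $G_b\le\delta$, with equality if $x_b<\Gamma$.

Let $\Delta$ be the maximum of $x(A)-\sigma'(A)$ over closed sets, and suppose that $\Delta>0$. The indicator of every closed set lies in $\Lambda$, so $\lambda\cdot(x-\sigma')\ge\Delta$. By~\eqref{eq:layer} with $\sigma'$ in place of $\sigma$, the set $A_\theta$ attains $\Delta$ for almost every $\theta\in[0,1]$. Then~\eqref{eq:gamma} gives $\sum_bG_b\ge\gamma>N\delta$, a contradiction. This proves (i).

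In particular $x_b\le\sigma'(\B)<\Gamma$, so $G_b=\delta>0$ for every $b$. Hence for each $b$ some set $A_b$ of the chain $\{A_\theta\}$ contains $b$ and has $x\in O_{A_b,b}$. This proves (ii). \hfill$\blacksquare$

\end{document}
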